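# A Nearly Tight Lower Bound for Monotone Reductions from Payoff Games to Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schewe reduced mean payoff games to linear programmes that have few constraints, but whose coefficients have a bit length proportional to the edge weights. These programmes are monotone: withdrawing an edge from the Maximiser only adds a constraint. We show that no monotone reduction has a substantially better dependence on the weights. We construct games with weights up to $B$ and $(\log B)^{O(1)}$ edges for which every monotone linear programme needs $B/(\log B)^{O(1)}$ bits, even if it is tailored to the game and uses arbitrary auxiliary variables. Schewe's programme attains this bound up to polylogarithmic factors. The bound extends to Boolean circuits of monotone programmes. It follows from a bound on the margin of a programme, which allows real coefficients and a number of constraints that is quasi-polynomial in $B$. Second-order cones shorten the description to polylogarithmic length, but obey the same bound on the margin.

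## 1 Introduction

This paper asks whether the long coefficients in the reduction from mean payoff games to linear programming can be avoided.

**Payoff games** were reduced to linear programming by Schewe [1], who approximates each maximum by a sum of exponentials. An edge of weight $w$ contributes a coefficient $b^w$. The programme is therefore small in the unit cost model, but exponentially long in the Turing model. One might hope to do better with another approximation of the maximum, with auxiliary variables, or with a programme designed for the game at hand.

A lower bound has to restrict the reduction in some way. Mean payoff games have recently been solved in polynomial time (see Comin [2], who refines an algorithm of OpenAI), so an unrestricted reduction can simply solve the game. We keep one property of Schewe's reduction, *monotonicity*: each edge that is withdrawn from the Maximiser switches on its own additional constraints. Earlier lower bounds for these games concern particular techniques, such as replacing the weights by smaller ones [3] or value iteration over universal graphs [4].

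**Monotone linear programmes** were introduced as a model of computation by de Oliveira Oliveira and Pudlák [5]. Hrubeš [6] studies the corresponding non-negative rank, that of a matrix from which a small constant $\varepsilon$ has been subtracted. We call $\varepsilon$ the margin.

The closest result to ours is due to Sheshadri [7]. He proves exponential lower bounds for monotone circuits of linear programmes, with bit length charged, that compute half-clique or a function based on parity equations. As far as we know, these functions have no known small programmes with long coefficients, so his bounds do not isolate the cost of the coefficients. Göös et al. [8] do isolate it for the Sherali–Adams proof system, where they force exponential magnitude, that is, polynomial bit length. We need doubly exponential magnitude, and we need it for all monotone programmes.

**The lower bound** is proved for explicit games with weights up to $B$ and $(\log B)^{O(1)}$ edges. Up to factors $(\log B)^{O(1)}$, we obtain the following for these games.

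- The shortest monotone linear programme has $B$ bits (Corollary 1). This is exponential in a fixed power of the size of the game.
- With integer coefficients of $l$ bits and at most quasi-polynomially many constraints, $B/l$ variables are necessary and sufficient (Corollary 2).
- A Boolean circuit of monotone programmes also needs $B$ bits in total (Corollary 3).

All three follow from a bound on the margin (Theorem 1), which extends to second-order cones (Corollary 4).

The proof builds a signed measure that pretends that a losing game is winning. Decompositions into spread pieces go back to [9, 10]. Signed weights with exact zeros, and the projection that produces the zeros (Lemma 8), appear in [7] and are related to the rank method of [11]. Our local masses extend the pigeonhole solution of [12]. Three ingredients are new, to our knowledge:

- games that hide exponentially many levels in few vertices;
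- local masses whose negative part decays exponentially with the level;
- a fixed point argument that decomposes many functions exactly and simultaneously, however many orders of magnitude they span.

## 2 Games and Formulations

We write $[n]=\{1,\dots,n\}$ and $(q)_k=q(q-1)\cdots(q-k+1)$. Logarithms are binary.

**Mean Payoff Games.** A game $\mathcal M=(V_{\max},V_{\min},E,w)$ is played on a finite directed graph $(V,E)$ without sinks, with weights $w:E\to\mathbb Z$. The owner of the current vertex picks the next edge. The Maximiser receives the limit inferior of the average weight, and the Minimiser pays it.

We fix a start vertex $v_0$ and a set $O$ of *optional* edges. These leave Maximiser vertices, and every vertex has an outgoing edge outside $O$. A set $X\subseteq O$ is *winning* if $v_0$ has value $\ge0$ once $O\setminus X$ is deleted, and *losing* otherwise.

**Formulations.** A (monotone) *formulation* of $\mathcal M$ is a system $A\mathbf x\le\mathbf c$ in which each row is either permanent or attached to an optional edge. For $X\subseteq O$, the rows *in force* are the permanent rows and those attached to edges outside $X$. We require that the rows in force are feasible if, and only if, $X$ is winning. The system may depend on $\mathcal M$ in any way. The *bit size* of a rational formulation is the total binary length of the numerators and denominators of its non-zero entries.

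**Proposition 1.** [1] *A game with absolute weights at most $B\ge1$ has a formulation with $O(|E|)$ rows and variables and bit size $O(B\,|E|\,|V|\log|V|)$.*

*Proof.* Let $b$ be the least power of two above $|V|^{|V|}$. Take non-negative variables and the following permanent rows:

- $x_{v_0}\ge1$;
- $x_e\le b^{w(e)}x_{v'}$ for each edge $e=(v,v')$;
- $x_v\le x_e$ for each edge $e$ leaving a vertex $v\in V_{\min}$;
- $x_v\le\sum_{e\text{ leaving }v}x_e$ for each $v\in V_{\max}$.

Attach the row $x_e\le0$ to each optional edge $e$. Eliminating the $x_e$ gives the system of [1, Section 3.3] for the remaining game. That system is homogeneous, and it has a solution with $x_{v_0}>0$ exactly if $v_0$ has value $\ge0$. □

**Margins.** The *conflict matrix* $\Delta$ has a row for each winning $X$, a column for each losing $Y$, and entries $\Delta(X,Y)=|X\setminus Y|$. We write $\Delta-\varepsilon$ for entrywise subtraction. The *non-negative rank* $\mathrm{rk}_+$ of a matrix is the least number of non-negative rank one matrices that sum to it. The next lemma is a quantitative form of a standard argument [13, 5, 6], and uses nothing about games.

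**Lemma 1.** *Consider an integral formulation with $r$ rows, and let $H\ge1$ bound the absolute subdeterminants of $(A\mid\mathbf c)$. Then $\mathrm{rk}_+\big(\Delta-\frac1{rH^2}\big)\le3r+|O|$.*

*Proof.* For winning $X$, take a basic solution of the rows in force. Let $p_j(X)$ be the slack of row $j$ at this solution, whether or not the row is in force. For losing $Y$, take basic Farkas multipliers $q_j(Y)\ge0$ on the rows in force, with $\mathbf q^TA=\mathbf 0$ and $\mathbf q^T\mathbf c=-1$. All these numbers are quotients of subdeterminants, so their absolute values are at most $H$.

Splitting $p_j=p_j^+-p_j^-$ gives
$$\sum_jp_j^-q_j-1=\sum_jp_j^+q_j .$$
For a permanent row, $p_j^-=0$. For a row attached to $e$, put $P=H\cdot1[e\in X]$ and $Q=H\cdot1[e\notin Y]$. Then $p_j^-\le P$ and $q_j\le Q$, so
$$PQ-p_j^-q_j=(P-p_j^-)Q+p_j^-(Q-q_j)$$
has non-negative rank at most two. Add these matrices. Then add one rank one matrix per optional edge to raise its coefficient to $rH^2$. The sum is $rH^2\Delta-1$. □

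A rational formulation of bit size $L$ has at most $L$ non-zero rows. After clearing denominators row by row, the product of their $\ell_1$ norms is at most $2^L$. Lemma 1 therefore gives
$$\mathrm{rk}_+(\Delta-2^{-3L})\le3L+|O|+1. \tag{1}$$

## 3 Lower Bound

**Theorem 1.** *For all sufficiently large integers $d$ and all integers $1\le W\le2^d$, one can construct in time $d^{O(1)}$ a mean payoff game $\mathcal M_{d,W}$ with $d^{O(1)}$ edges and absolute weights at most $Wd^{O(1)}$ such that*
$$\mathrm{rk}_+(\Delta-\varepsilon)\le2^{d-1}\quad\text{implies}\quad\varepsilon\le2^{-W/(d^2+1)+O(d^2\log d)} .$$

The games encode a contradictory claim about $n$ nodes: some node is active, and every active node points to an active node one level higher (Subsection 3.1). We construct signed local masses that satisfy the claim exactly (Subsection 3.2), and mix them so that they can be negative only above level $W$ (Subsection 3.3). We then decompose a given factorisation (Subsection 3.4) and apply the masses to it (Subsection 3.5). Subsection 3.6 draws the consequences.

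Throughout, $d$ is large, and
$$D=d^2,\quad R=D+1,\quad \Lambda=R^6,\quad M=R^8,\quad n=R^{11},\quad N=n^2,\quad m=N^{10}.$$
Let $B$ be the least power of two with $B\ge10Nm(W+R)$.

### 3.1 The Games

We call the elements of $[n]$ *nodes*, the $N$ pairs $\beta=(u,j)\in[n]^2$ *cells*, and the elements of $[m]$ *slots*. The cell $\beta=(u,j)$ belongs to the node $u$. It has the successors $\beta^*=(j,1)$ and $\beta^+=(u,j+1)$, where $\beta^+=\beta^*$ if $j=n$.

A *link* is a path that starts with an edge of weight $-B$ and then passes through Maximiser vertices numbered $0,\dots,\log B$. From the $k$-th of them, the Maximiser proceeds by an ordinary edge of weight $0$ or by an optional edge of weight $2^k$. (Parallel edges can be subdivided.) To *set* a link to $q\in\{-B,\dots,B-1\}$ is to keep exactly the optional edges given by the binary digits of $B+q$. The largest total weight available on the link is then $q$.

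The game $\mathcal M_{d,W}$ has the Maximiser vertices $v_0$ and $\langle\beta,i\rangle$ and the Minimiser vertices $\langle\beta,i,i',i''\rangle$, for all cells $\beta$ and slots $i,i',i''$. They are connected as follows.

- Optional edges of weight $0$ lead from $v_0$ to each $\langle(1,1),i\rangle$, and from $\langle\beta,i\rangle$ to each $\langle\beta,i,i',i''\rangle$.
- From $\langle\beta,i,i',i''\rangle$, a *first* link leads to $\langle\beta^+,i'\rangle$ and a *second* link leads to $\langle\beta^*,i''\rangle$.
- Ordinary edges of weight $0$ lead from $v_0$ and each $\langle\beta,i\rangle$ to a trap, whose only outgoing edge is a loop of weight $-1$.

**Winning sets.** A *letter* is a pair $(i,x)\in[m]\times\{0,\dots,B-1\}$. A *word* $a$ assigns a letter $(i_\beta,x_\beta)$ to each cell. Let $\Omega$ be the set of words, with the uniform measure.

The set $X_a$ contains the edge from $v_0$ to $\langle(1,1),i_{(1,1)}\rangle$. For each $\beta$, it contains the edge into $\langle\beta,i_\beta,i_{\beta^+},i_{\beta^*}\rangle$, and it sets the two links of this vertex to $x_\beta-x_{\beta^+}$ and $x_\beta-x_{\beta^*}$. It contains nothing else.

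**Losing sets.** A *table* $\theta$ consists of a bit $t_{\beta,i}$ and a number $y_{\beta,i}\in\{0,\dots,B-1\}$ for each cell and slot. The set $Y_\theta$ arises from $O$ by removing the edges from $v_0$ to $\langle(1,1),i\rangle$ with $t_{(1,1),i}=0$, and by treating each $\langle\beta,i,i',i''\rangle$ with $\beta=(u,j)$ and $t_{\beta,i}=1$ as follows.

- If $j<n$ and $t_{\beta^+,i'}=1$, set the first link to $y_{\beta,i}-y_{\beta^+,i'}$.
- Otherwise, if $t_{\beta^*,i''}=1$, set the second link to $y_{\beta,i}-y_{\beta^*,i''}-1$.
- Otherwise, remove the edge into the vertex.

**Lemma 2.** *Every $X_a$ is winning, and every $Y_\theta$ is losing.*

*Proof.* With $X_a$, the Maximiser takes an optional edge whenever one is available. The link weights telescope, so all partial sums are bounded.

With $Y_\theta$, the Minimiser always takes the link that has been set. Unless the play enters the trap, it visits only slots with bit $1$. The terms $y$ telescope, and any $n$ consecutive links include a second link. The mean payoff is thus bounded above by a negative constant. □

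**Views and patterns.** Let $U$ be a set of at most $R$ nodes with $1\in U$. A *view* on $U$ declares each $u\in U$ to be either idle, or active with a *level* $s\in[W+R]$ and a *target* $v\in[n]$. The view is *legal* if

- node $1$ is active,
- different active nodes have different targets, and
- whenever the target of a node of level $s$ lies in $U$, it is active with level $s+1$.

Restrictions of legal views are legal.

A *pattern* on a set $I$ of cells is an element of $Z^I$, where $Z=\{\bot,0,1,\dots,W+R\}$. A view induces a pattern on the cells of its nodes. The cell $(u,j)$ gets $s$ if $u$ is active with level $s$ and a target $v\ge j$, and it gets $\bot$ otherwise. For $|I|\le D$, let $U(I)$ consist of node $1$ and the nodes of the cells in $I$. A pattern on $I$ is *legal* if a legal view on $U(I)$ induces it.

Given a table, the letter $(i,x)$ in cell $\beta$ has *type* $\bot$ if $t_{\beta,i}=0$ and $x=y_{\beta,i}$. It has type $s\in Z\setminus\{\bot\}$ if $t_{\beta,i}=1$ and $x\equiv y_{\beta,i}+s\pmod B$. Other letters have no type.

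A *subcube* of $\Omega$ prescribes the letters in a set $I$ of cells. It is *legal* if these letters have types, and the types form a legal pattern.

**Lemma 3.** *Suppose that $y_{\beta,i}+W+R<B$ for all $\beta$ and $i$, and let $e\in O\setminus Y_\theta$. Then $\{a\mid e\in X_a\}$ is a disjoint union of subcubes that prescribe at most three cells and are not legal.*

*Proof.* If $e$ leaves $v_0$, we prescribe the cell $(1,1)$. Its slot has bit $0$, whereas legal patterns give this cell a level.

Otherwise, $e$ enters a vertex $\langle\beta,i,i',i''\rangle$ with $t_{\beta,i}=1$, or lies on one of its links. Whether $e\in X_a$ depends only on the letters in $\beta=(u,j)$, $\beta^+$ and $\beta^*$. Suppose that $e\in X_a$ and that these letters prescribe a legal subcube. In an inducing view, $u$ has a level $s$ and a target $v\ge j$.

If $v>j$, then $\beta^+$ has type $s$. So $Y_\theta$ sets the first link, and it sets it to the same value as $X_a$. If $v=j$, then $j=n$ or $\beta^+$ has type $\bot$, and $\beta^*$ has type $s+1$. So $Y_\theta$ sets the second link, again to the same value as $X_a$. In both cases $e\in Y_\theta$, a contradiction. □

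### 3.2 Local Masses

For $S\subseteq[W]$ with $|S|\le R$, let $T=S+\{0,\dots,R\}$. Put $K_s=\Lambda$ for $s\in S$ and $K_s=0$ otherwise. A *layout* for $S$ is a map $\ell:[n]\to T\cup\{0\}$ that takes each value in $T$ exactly $M$ times. Layouts exist because $R(R+1)M\le n$. A *component* is a pair $c=(S,\ell)$.

The active nodes of a legal view $\sigma$ and their targets form disjoint paths. We give each target the level of its predecessor plus one. Let $k_s$ be the number of path nodes of level $s$, and let $h_s$ be the number of targets among them. Put
$$P_S(\sigma)=\prod_s(K_s-h_s)_{k_s-h_s}.$$
If $P_S(\sigma)\ne0$ and $k_s>0$, then $s\in S$ or $h_s>0$. In the second case, some active node has level $s-1$. Descending in this way shows:

(∗) *If $P_S(\sigma)\neq0$ and $\sigma$ has $q$ active nodes, then the levels of all path nodes lie in $S+\{0,\dots,q\}$.*

The view *fits* $c$ if every path node $u$ has level $\ell(u)$. Let $o_s$ count the idle nodes $u\in U$ with $\ell(u)=s$. For a legal view that fits $c$, we define
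$$\mathrm{mass}_c(\sigma)=P_S(\sigma)\prod_{s\in T}\frac{(M-K_s)_{o_s}}{(M)_{k_s+o_s}} .$$
All other views have mass $0$. Masses can be negative. Their absolute values are at most $1$, because $(M)_{k+o}=(M)_o(M-o)_k$ and $2R\le\Lambda\le M-3R$.

**Lemma 4.** *If $|U|<R$ and $u\notin U$, then the mass of a view on $U$ is the sum of the masses of its extensions to $U\cup\{u\}$.*

*Proof.* If the view is illegal or does not fit, the same holds for its extensions. So let it be legal and fit. We first decide whether $u$ is active, and then choose its target. The mass formula and (∗) also make sense between these two steps.

If $u$ is already a target, it must be active, and no count changes. If $\ell(u)=0$, it must be idle, and again no count changes. Otherwise, let $s=\ell(u)$. Making $u$ idle or active multiplies the formula by
$$\frac{M-K_s-o_s}{M-k_s-o_s}\qquad\text{or}\qquad\frac{K_s-k_s}{M-k_s-o_s},$$
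respectively. These factors sum to $1$.

Now let $u$ be active with level $s$. At most $R-1$ nodes have a target so far. If $s+1\notin T$, the formula is therefore $0$ by (∗), and no choice of a target fits.

Otherwise, write $K,k,h,o$ for the counts at level $s+1$. The target is either one of $k-h$ path nodes or one of $M-k-o$ new nodes. A new node adds the factor $M-k-o$ to the denominator. The claim thus follows from
$$(k-h)\,(K-h-1)_{k-h-1}+(K-h-1)_{k-h}=(K-h)_{k-h},$$
where the first term is absent if $k=h$. □

For a function $\psi$ of the pattern on a set $I$ of at most $D$ cells, let
$$\tilde E_c[\psi]=\sum_{\sigma\text{ on }U(I)}\mathrm{mass}_c(\sigma)\,\psi(\text{pattern of }\sigma).$$
By Lemma 4, enlarging $I$ does not change this value. At most $(n+1)^R$ views in the sum have non-zero mass.

We represent $\tilde E_c$ by a density on bit vectors. For $\xi\in\{0,1\}^N$, let $z_c(\xi)$ be the pattern that has $\ell(u)$ in cell $(u,j)$ if $\xi_{(u,j)}=1$, and $\bot$ otherwise. Views of non-zero mass induce only restrictions of such patterns. Let $\chi_J(\xi)=(-1)^{\sum_{\beta\in J}\xi_\beta}$. We also apply $\chi_J$ to patterns, reading $\bot$ as $0$ and everything else as $1$. Put
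$$\kappa_c=\sum_{|J|\le D}\tilde E_c[\chi_J]\,\chi_J .$$
Fourier expansion shows that, for uniform $\xi$ and every $\psi$ on at most $D$ cells,
$$E_\xi\big[\kappa_c(\xi)\,\psi(z_c(\xi))\big]=\tilde E_c[\psi],\qquad|\kappa_c|\le(N+1)^D(n+1)^R\le N^{2D}. \tag{2}$$

### 3.3 Mixing the Components

Let $\zeta=1/(14R)$ and $\rho=2^{-1/R}$. For $S=\{s_1<\dots<s_q\}$ and $s_0=0$, put
$$\omega'(S)=\zeta^q\prod_{i=1}^q(s_i-s_{i-1})^{-2},\qquad\omega(S)=\rho^{s_q}\,\omega'(S).$$
Inserting $s$ between neighbours $s'<s''$ multiplies $\omega'$ by $\zeta\big(\frac1{s-s'}+\frac1{s''-s}\big)^2$. Inserting it above $s_q$ multiplies $\omega'$ by $\zeta(s-s_q)^{-2}$. Within each gap, these factors sum to at most $7\zeta$. For $q<R$, their total is thus at most $1/2$. Hence
$$\sum_{S\supseteq S_0}\omega'(S)\le2\omega'(S_0)\qquad\text{and}\qquad\sum_{S\supseteq S_0}\omega(S)\le2\omega(S_0). \tag{3}$$

Divide $\omega(S)$ and $\omega'(S)$ equally among the layouts for $S$, and call the shares $\omega_c$ and $\omega'_c$. Then
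$$\sum_c\omega'_c\le2,\qquad\text{and}\qquad\omega_c\le2\rho^s\omega'_c\ \text{ if $s=0$ or $T$ contains a level }\ge s. \tag{4}$$
We define $\mathrm{mass}=\sum_c\omega_c\,\mathrm{mass}_c$ and $\tilde E=\sum_c\omega_c\tilde E_c$.

**Lemma 5.** *If all active nodes of a legal view $\sigma$ on $U$ have levels at most $s\le W$, then*
$$\mathrm{mass}(\sigma)\ge\tfrac14\,\rho^s\big(\zeta/(W^2n^2)\big)^{|U|}.$$

*Proof.* Let $k\le2|U|$ be the number of path nodes. If $P_S(\sigma)\neq0$, their levels lie in $T$ by (∗), and a random layout fits with probability $\prod_{s'}(M)_{k_{s'}}/(n)_k$. The remaining factor $\prod_{s'}(M-K_{s'})_{o_{s'}}/(M-k_{s'})_{o_{s'}}$ is a product of at most $R$ numbers within $1\pm2\Lambda/M$. Therefore
$$(n)_k\,\mathrm{mass}(\sigma)=\sum_S\vartheta_S\,\omega(S)P_S(\sigma)\qquad\text{with }\vartheta_S\in[\tfrac12,2].$$

Let $Q=\{s'\mid k_{s'}>h_{s'}\}$ be the set of levels at which paths start. Then $Q\subseteq[s]$ and $|Q|\le|U|$, and $P_S(\sigma)$ depends only on $S\cap Q$. The terms with $S\supseteq Q$ are positive, and the term $S=Q$ is at least $\frac12\omega(Q)P_Q(\sigma)$.

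Consider $S_0\subsetneq Q$ with $P_{S_0}(\sigma)\ne0$, and let $j=|Q\setminus S_0|$. By (∗), each element of $Q\setminus S_0$ lies at most $R$ above an element of $S_0$. Inserting it multiplies $\omega$ by at least $\zeta R^{-2}\rho^R=1/(28R^3)$. Comparing the falling factorials factor by factor gives
$$|P_{S_0}(\sigma)|\le\Big(\frac{2R}{\Lambda-2R}\Big)^jP_Q(\sigma).$$
Put $\eta=56R^4/(\Lambda-2R)=O(R^{-2})$. By (3), the terms with $S\cap Q=S_0$ have total absolute value at most $4\eta^j\omega(Q)P_Q(\sigma)$.

Since $4\big((1+\eta)^R-1\big)\le\frac14$, the whole sum is at least $\frac14\omega(Q)P_Q(\sigma)$. Finally, $P_Q(\sigma)\ge1$ and $\omega(Q)\ge\rho^s(\zeta/W^2)^{|U|}$. □

Put
$$\tau=4N^{2D}\rho^W,\qquad\gamma=\tfrac18\big(\zeta/(W^2n^2)\big)^{d+1}\ge2^{-O(d^2)} .$$
The *height* of a pattern is its largest level, or $0$ if it has none.

**Lemma 6.** *(a) If $0\le\psi\le1$ depends on at most $D$ cells, then $\tilde E[\psi]\ge-\tau$.*

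*(b) If $z$ is a legal pattern of height $s$ on at most $d$ cells, then its indicator satisfies $\tilde E[1_z]\ge\gamma\rho^s-2\tau$.*

*Proof.* By Lemma 5, a view of negative mass has an active node above level $W$. By (4), all such views on a given set have total absolute mass at most $4\rho^W(n+1)^R\le\tau$. This proves (a).

For (b), take a legal view on at most $d+1$ nodes that induces $z$. If no node of a path shows its level in $z$, shift the levels of that path so that it starts at level $1$. The view stays legal and still induces $z$, and all its active levels are now at most $s+d+1$. Note that $\rho^{d+1}\ge\frac12$.

If $s+d+1\le W$, this view has mass at least $\gamma\rho^s$, and the other views contribute at least $-\tau$. Otherwise $\gamma\rho^s\le\tau$, and (a) suffices. □

### 3.4 Pieces

Let $C$ be a subcube that prescribes at most $d$ cells. Let $f:\Omega\to\mathbb R_{\ge0}$ vanish outside $C$, and let $\varphi$ be its mean over $C$. We call $f$ a *piece on $C$* if

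- $f\le2^d\varphi$, and
- the mean of $f$ over any subcube of $C$ that prescribes $j$ further cells is at most $2^j\varphi$.

The pieces on $C$ form a polyhedral cone. Let $\mathcal K$ be the sum of these cones over all $C$.

Every set $G\subseteq\Omega$ of measure at least $2^{-d}$ supports a non-zero piece. To see this, choose a subcube $C$, prescribing any set $I$ of cells, that maximises $2^{-|I|}\,|G\cap C|/|C|$. Comparison with $\Omega$ shows that $G$ has density at least $2^{|I|-d}$ in $C$, and hence $|I|\le d$. By maximality, $1_{G\cap C}$ is a piece on $C$.

**Lemma 7.** *For any $p_1,\dots,p_r:\Omega\to\mathbb R_{\ge0}$, there is a function $\pi:\Omega\to[0,1]$ with $E[\pi]\ge1-r2^{-d}$ such that $p_j\pi\in\mathcal K$ for all $j$.*

*Proof.* For $\delta=(\delta_1,\dots,\delta_r)\in([0,1]^\Omega)^r$, put $g_j=\max\{0,1-\sum_{i\ne j}\delta_i\}$. Let $\Phi_j(\delta)$ be the set of optimal solutions $\delta'$ of
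$$\text{minimise }E[\delta']\quad\text{subject to}\quad0\le\delta'\le g_j,\quad p_j\,(g_j-\delta')\in\mathcal K .$$
This linear programme is feasible, by $\delta'=g_j$, and bounded. Only its right-hand side depends on $\delta$, and it does so continuously. Its value is therefore continuous in $\delta$. So $\Phi_j$ has a closed graph and non-empty convex values. By Kakutani's theorem, there is a $\delta$ with $\delta_j\in\Phi_j(\delta)$ for all $j$.

If $\delta_j(a)>0$, then $g_j(a)>0$, and $\delta_j(a)\le g_j(a)$ gives $\sum_i\delta_i(a)\le1$. Thus $\pi=1-\sum_i\delta_i$ takes values in $[0,1]$ and equals $g_j-\delta_j$ for every $j$. In particular, $p_j\pi\in\mathcal K$.

By optimality, $p_j$ is positive on the support of $\delta_j$. If this support had measure at least $2^{-d}$, it would carry a non-zero piece $f$. Subtracting a small multiple of $f/p_j$ from $\delta_j$ would then give a better solution. Hence $E[\delta_j]\le2^{-d}$. □

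### 3.5 From Local Masses to a Signed Measure

Suppose that $\varepsilon>0$ and $\mathrm{rk}_+(\Delta-\varepsilon)\le2^{d-1}$. By Lemma 2,
$$|X_a\setminus Y_\theta|-\varepsilon=\sum_{j=1}^rp_j(a)\,q_j(\theta) \tag{5}$$
with $r\le2^{d-1}$ and non-negative factors. We drop vanishing $p_j$ and scale the others to have maximum $1$. Then $q_j\le|O|$.

Take $\pi$ from Lemma 7. As $E[\pi]\ge\frac12$, it is itself a piece on $\Omega$. Write each $p_j\pi$ as a sum of pieces, with one piece per subcube. Let $\mathcal F$ consist of these pieces and of the functions $\pi1_C$, where $C$ prescribes at most three cells. Each member of $\mathcal F$ is bounded by $1$ and comes with a subcube outside which it vanishes. The family does not depend on the table, and
$$|\mathcal F|\le(r+1)(NmB+1)^d\le2^{O(d^2)} .$$

Fix a table and a component $c=(S,\ell)$. For a vector $\mathbf i\in[m]^N$ of slots, let $t(\mathbf i)=(t_{\beta,i_\beta})_\beta$. Let $\alpha_c(\mathbf i)$ be the word whose letter in the cell $\beta=(u,j)$ is
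$$\big(i_\beta,\ (y_{\beta,i_\beta}+t_{\beta,i_\beta}\,\ell(u))\bmod B\big).$$
Its types are $z_c(t(\mathbf i))$. Let $\chi(\mathbf i)=(-1)^{\sum_\beta t_{\beta,i_\beta}}$.

We work in the space of functions on $[m]^N$ with the uniform measure. Let $\mathcal V$ be spanned by the functions that ignore at least $D-d$ coordinates. Then $\dim\mathcal V\le(N/m)^{D-d}m^N$. Let $\Pi_c$ be the orthogonal projection onto the orthogonal complement of all products $(f\circ\alpha_c)\,v$ with $f\in\mathcal F$ and $v\in\mathcal V$. Put $g_c=\chi\cdot\Pi_c\chi$, and define, for $f:\Omega\to\mathbb R$,
$$\lambda(f)=\sum_c\omega_c\,E_{\mathbf i}\big[g_c(\mathbf i)\,\kappa_c(t(\mathbf i))\,f(\alpha_c(\mathbf i))\big].$$

**Lemma 8.** *If the subcube $C$ of $f\in\mathcal F$ is not legal, then $\lambda(f)=0$.*

*Proof.* Only components for which the image of $\alpha_c$ meets $C$ contribute. For such a component, the letters prescribed by $C$ have types, and these form an illegal pattern $z$ on a set $I$ of cells.

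Let $\psi(\xi)$ indicate that $z_c(\xi)$ agrees with $z$ on $I$. Then $\psi(t(\mathbf i))=1$ wherever $f(\alpha_c(\mathbf i))\ne0$. For $|J|\le D-d$, equation (2) gives
$$E_\xi[\kappa_c\,\psi\,\chi_J]=\tilde E_c[1_z\chi_J]=0,$$
because only legal views have mass. So $\kappa_c\psi$ is a combination of characters $\chi_J$ with $|J|>D-d$.

Multiplication by the parity of all $N$ bits replaces each $J$ by its complement. Hence $v(\mathbf i)=\chi(\mathbf i)\,(\kappa_c\psi)(t(\mathbf i))$ lies in $\mathcal V$. The contribution of $c$ is $\omega_c\langle\Pi_c\chi,(f\circ\alpha_c)v\rangle=0$. □

For $z\in Z$, let $\mu_{\beta,z}$ be the measure that gives weight $2/m$ to each letter of type $z$ in cell $\beta$. Let $\upsilon$ be the uniform measure on letters. Consider a piece $f\in\mathcal F$ whose subcube prescribes $I$, and a set $J$ of cells disjoint from $I$. Let $F_J(z_J)$ be the integral of $f$ in which

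- the cells in $I$ carry their prescribed letters,
- each cell $\beta\in J$ is integrated against $\mu_{\beta,z_\beta}-\upsilon$, and
- all other cells are integrated against $\upsilon$.

In particular, $F_\emptyset=\varphi$.

**Lemma 9.** *There is a table with the following properties.*

1. *$y_{\beta,i}+W+R<B$ for all $\beta$ and $i$.*
2. *$\sum_c\omega'_c\|g_c-1\|_2\le N^{-4D}$.*
3. *$|F_J(z_J)|\le N^{-4|J|}\varphi$ for all pieces in $\mathcal F$, all $J$ and all $z_J\in Z^J$.*

*Proof.* Choose the table uniformly at random. Property 1 fails with probability at most $1/10$.

For property 2, fix $c$. Since the $y_{\beta,i}$ are uniform modulo $B$, the map $\alpha_c$ is independent of the bits $t$, and so is $\Pi_c$. Moreover, $E_t[\chi(\mathbf i)\chi(\mathbf i')]=0$ for $\mathbf i\ne\mathbf i'$. Therefore
$$E_t\|g_c-1\|_2^2=E_t\|\chi-\Pi_c\chi\|_2^2=\frac{\dim\ker\Pi_c}{m^N}\le|\mathcal F|\,N^{-9(D-d)}\le N^{-8.5D}.$$
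By (4) and Markov's inequality, property 2 fails with probability $o(1)$.

For property 3, we use the standard bound
$$\Big\|\sum_iY_i\Big\|_D\le2\sqrt D\,\Big(\sum_i\|Y_i\|_D^2\Big)^{1/2}$$
for independent centred random variables. It follows from symmetrisation and Khintchine's inequality. By Minkowski's inequality, it also holds if the $Y_i$ are independent and centred conditionally on further variables.

The measure $\mu_{\beta,z}-\upsilon$ is a sum of $m$ independent centred signed measures, one per slot, each of total variation norm at most $3/m$. Different cells are independent. Applying the bound to one cell at a time gives, for every function $G$ of the letters in $J$,
$$\Big\|\int G\ d\bigotimes_{\beta\in J}(\mu_{\beta,z_\beta}-\upsilon)\Big\|_D\le\big(6d/\sqrt m\big)^{|J|}\,\|G\|_\infty .$$
For $F_J$ we have $\|G\|_\infty\le2^{|J|}\varphi$, because $f$ is a piece. A single inequality in property 3 with $J\neq\emptyset$ thus fails with probability at most $(12d/N)^{D|J|}\le N^{-D|J|/2}$. The total failure probability is at most
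$$|\mathcal F|\sum_{j\ge1}\big(N|Z|\,N^{-D/2}\big)^j=o(1). \qquad\square$$

We fix such a table.

**Lemma 10.** *Let $f\in\mathcal F$ be a piece on a legal subcube $C$ that prescribes $I$ and has a pattern $z$ of height $s$. Then*
$$\lambda(f)\ge(2/m)^{|I|}\,\varphi\,\big(\gamma\rho^s/4-2\tau\big).$$

*Proof.* Only components for which the image of $\alpha_c$ meets $C$ contribute. By (4), they satisfy $\omega_c\le2\rho^s\omega'_c$.

First replace every $g_c$ by $1$. By (2), property 2 and $f\le2^d\varphi$, this changes $\lambda(f)$ by at most $2^{d+1}\rho^s\varphi N^{-2D}$.

Next, group the vectors $\mathbf i$ by $\xi=t(\mathbf i)$. The modified value is
$$\sum_c\omega_c\,E_\xi\Big[\kappa_c(\xi)\int f\ d\bigotimes_\beta\mu_{\beta,z_c(\xi)_\beta}\Big]
=\Big(\frac2m\Big)^{|I|}\sum_c\omega_c\,E_\xi\Big[\kappa_c(\xi)\Big(1_z\sum_JF_J\Big)(z_c(\xi))\Big],$$
where we have expanded $\mu=\upsilon+(\mu-\upsilon)$ outside $I$. By property 3, the terms with $|J|>D-d$ contribute at most $8\rho^s\varphi N^{2D-3(D-d)}$ in absolute value.

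By (2), the remaining terms equal $(2/m)^{|I|}\,\tilde E\big[1_z\sum_{|J|\le D-d}F_J\big]$. Let $\sum'$ range over the non-empty sets $J$ in this sum, and put $\nu=\sum'N^{-4|J|}\le\frac12$. Then
$$\sum_{|J|\le D-d}F_J=(1-\nu)\varphi+{\sum}'\big(F_J+N^{-4|J|}\varphi\big).$$
Each summand of $\sum'$ takes values in $[0,2N^{-4|J|}\varphi]$. Lemma 6 now gives
$$\tilde E\Big[1_z\sum_{|J|\le D-d}F_J\Big]\ge(1-\nu)\varphi(\gamma\rho^s-2\tau)-2\nu\varphi\tau\ge\varphi\,(\gamma\rho^s/2-2\tau).$$

Each of the two errors is at most $\rho^s\varphi N^{-D/2}$. For large $d$, this is below $(2/m)^d\varphi\gamma\rho^s/8$, because $(2/m)^d\gamma\ge2^{-O(D)}$ and $N$ grows with $d$. □

*Proof of Theorem 1.* Multiply (5) by $\pi(a)$ and apply $\lambda$ for the fixed table $\theta$. By Lemma 3, the function $a\mapsto\pi(a)\,|X_a\setminus Y_\theta|$ is a sum of members $\pi1_C$ of $\mathcal F$ whose subcubes are not legal. By Lemma 8, it is mapped to $0$. By Lemmas 8 and 10, each piece is mapped to at least $-2\tau$. Hence
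$$-\varepsilon\,\lambda(\pi)\ge-2\tau\,|\mathcal F|\,|O| .$$

The empty pattern is legal. If $\tau\le\gamma/16$, Lemma 10 thus gives $\lambda(\pi)\ge\gamma/16$, and so
$$\varepsilon\le32\,|\mathcal F|\,|O|\,\tau/\gamma\le2^{-W/R+O(d^2\log d)} .$$
If $\tau>\gamma/16$, the same bound holds because $\varepsilon\le|O|$. The bounds on the size, the weights and the construction time are immediate from Subsection 3.1. □

### 3.6 Formulation Complexity

**Corollary 1.** *For $W=2^d$, every rational formulation of $\mathcal M_{d,W}$ has bit size $\Omega(W/d^2)$. Schewe's formulation has bit size $Wd^{O(1)}$.*

*Proof.* If the bit size $L$ is at most $2^{d-3}$, then (1) and Theorem 1 give $3L\ge W/R-O(d^2\log d)$. The upper bound is Proposition 1. □

Theorem 1 allows far more than $W$ rows, for example when $d=\lceil\log^2W\rceil$. This yields the trade-off between dimension and precision.

**Corollary 2.** *Let $d^5\le W\le2^d$. If a formulation of $\mathcal M_{d,W}$ has at most $2^{d-3}$ rows, $k$ variables, and integer entries of at most $l$ bits, then $kl=\Omega(W/d^3)$. Conversely, for $2\le l\le W$, there is a formulation with such entries and $(W/l)\,d^{O(1)}$ rows and variables.*

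*Proof.* Subdeterminants have order at most $\min\{k+1,2^d\}$, so we can take $\log H=(k+1)(l+d)$ in Lemma 1. Theorem 1 then gives the lower bound. For the converse, split each multiplication by $b^{w(e)}$ in Proposition 1 into a chain of multiplications or divisions by powers of two below $2^l$. □

A *circuit of formulations* is an acyclic network with Boolean wires whose inputs indicate which optional edges are present. Each gate is a rational system with permanent rows and rows attached to its input wires. An attached row is in force if its wire carries $0$, and the gate outputs $1$ if the rows in force are feasible. The *cost* is the total bit size plus the number of wires.

**Corollary 3.** *For $W=2^d$, every circuit of formulations that recognises the winning sets of $\mathcal M_{d,W}$ has cost $\Omega(W/d^2)$.*

*Proof.* For a gate or input $g$, put $\Delta_g(X,Y)=g(X)(1-g(Y))$. If a gate $g$ has cost $L_g$ and inputs $g_1,\dots,g_k$, then $\sum_i\Delta_{g_i}-2^{-3L_g}\Delta_g$ has non-negative rank $O(L_g)$. On the rectangle where $\Delta_g=1$, this is (1). Outside it, the matrix is a sum of $2k$ non-negative rank one matrices.

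For the output gate, $\Delta_g-1=0$. Starting from this identity, add multiples of the matrices above to eliminate the gates in reverse topological order. Eliminating $g$ multiplies the largest coefficient by at most $2^{O(L_g)}$. At the end, raise the coefficients of all inputs to a common value. For total cost $L$, this gives $\mathrm{rk}_+(\Delta-2^{-O(L)})\le O(L)+|O|$, and Theorem 1 applies. □

Repeated squaring is used in [14] to reduce games to semidefinite programmes of polynomial length. It also shortens the formulation of Proposition 1 without affecting monotonicity. Each long row has the form $2^Ky\le x$ with $y\ge0$. Let $K_1,\dots,K_q$ be the binary digits of $|K|$, most significant first, and put $y_0=y$. The row is equivalent to the existence of $y_1,\dots,y_q\ge0$ with
$$2^{\,\mathrm{sgn}(K)K_i}\,y_{i-1}^2\le y\,y_i\quad(i\in[q]),\qquad y_q\le x .$$
So $\mathcal M_{d,W}$ has a monotone second-order cone formulation with $d^{O(1)}$ bits. The margin, however, obeys the same bound for factorisations over these cones.

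**Corollary 4.** *Let $W\le2^{d/2}$ and $r\le2^{d/4}$. Suppose that the conflict matrix of $\mathcal M_{d,W}$ satisfies $\Delta(X,Y)-\varepsilon=\sum_{j=1}^r\mathrm{tr}\big(P_j(X)Q_j(Y)\big)$ with positive semidefinite $2\times2$ matrices. Then $\varepsilon\le2^{-W/(d^2+1)+O(d^2\log d)}$.*

*Proof.* Assume $\varepsilon>0$ and fix $j$. If all convex combinations of the $P_j(X)$ are singular, the $j$-th term has non-negative rank at most one. Otherwise, a congruence turns a convex combination of maximal determinant into the identity. Then $\mathrm{tr}\,P_j\le2$ by maximality, and $\mathrm{tr}\,Q_j\le|O|$.

We can write $\mathrm{tr}(P_jQ_j)=\frac12\,\mathrm{tr}\,P_j\;\mathrm{tr}\,Q_j\,(1+\mathbf p\cdot\mathbf q)$, where $\mathbf p(X)$ and $\mathbf q(Y)$ lie in the unit disc. Let $\delta=2^{-W}$. Some polygon between the discs of radius $1$ and $1+\delta$ is a projection of a polyhedron with $O(W)$ facets [15]. By the factorisation argument of [13], the matrix $1+\delta+\mathbf p\cdot\mathbf q$ has non-negative rank $O(W)$.

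Adding $\frac\delta2\,(2|O|-\mathrm{tr}\,P_j\;\mathrm{tr}\,Q_j)$, which has non-negative rank at most two, gives the same bound for $\mathrm{tr}(P_jQ_j)+\delta|O|$. Hence $\mathrm{rk}_+(\Delta-\varepsilon+r\delta|O|)=O(rW)$, which is at most $2^{d-1}$. Theorem 1 applies, and $r\delta|O|\le2^{-W+O(d)}$. □

## 4 Example

We first illustrate the links with the toy value $B=8$. Suppose that a second link joins slots with $y=3$ and $y''=1$. The losing set gives it the value $3-1-1=1$, and so keeps the optional edges of weights $8$ and $1$.

If a word places the two cells at levels $2$ and $3$, then $x=5$ and $x''=4$, and its winning set keeps the same two edges. If it places both cells at level $2$, then $x''=3$. Its winning set now keeps the edges of weights $8$ and $2$, and the latter is a conflict. Avoiding conflicts thus forces the levels to rise.

The local masses show why this is hard to refute. Let $S=\{s\}$, $\ell(1)=s$ and $\ell(v)=s+1$. Consider the fitting legal views on $\{1,v\}$ in which $v$ is active and has a given target.

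- The view in which node $1$ points to $v$ has mass $\Lambda/M^3$.
- Each of the $M-1$ views in which node $1$ points elsewhere has $P_S=-\Lambda$ and mass $-\Lambda/(M^3(M-1))$.

These masses cancel. Node $1$ has an active target, yet $v$ is active with total mass zero.

The negative views are repaired by $S'=\{s,s+1\}$, for which $P_{S'}=\Lambda(\Lambda-1)$ and $\omega(S')=\zeta\rho\,\omega(S)$. This set has negative views one level further up, which are repaired in turn. The repairs stop only at level $W$, where the weights have dropped below $\rho^W$.

## 5 Discussion

In the worst case, the bit length in Schewe's reduction cannot be improved by more than polylogarithmic factors in the weights while the reduction stays monotone. The same games separate the two cost models exponentially: they have formulations with $d^{O(1)}$ rows, but none with $o(2^d/d^2)$ bits.

The result has three limitations. First, we have not optimised the polynomial in $d$, so in terms of the number $|E|$ of edges the bound is $2^{|E|^c}$ for a very small constant $c>0$. Second, it does not cover semidefinite programmes with blocks of order above two. Third, it gives no bound for parity games. The separating automata behind their quasi-polynomial algorithms [16] yield formulations of quasi-polynomial bit size, and we leave open whether polynomial bit size is possible.
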